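\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\tilde{\mathbb{Q}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of the Consistency of\\ Regularized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are commonly trained with a penalty on their weights. Shen and Lin (2022) gave a consistency theorem for penalized least squares on sieves and applied it to shallow networks. Their argument uses a multiplier inequality, chaining, the {\L}ojasiewicz inequality and the theory of minimal networks. We give a proof in about a page from Hoeffding's inequality and the strong law of large numbers. The convergence is almost sure, analyticity is not needed, and the regularization parameter may tend to zero at any rate. One rounding argument then covers both tanh and ReLU networks, under weaker growth conditions than before. Two examples settle how two ambiguous hypotheses of the original theorem have to be read.
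\end{abstract}

\section{Introduction}
A neural network with many parameters can fit noise as well as signal, and penalizing its weights is a standard remedy. The first statistical question about the resulting estimator is whether it converges to the true regression function. The question looks delicate because the penalty is a function of the weights, and very different weights can produce the same network.

For least squares without a penalty the theory is classical. Van de Geer (1987) \cite{vdG87} and van de Geer and Wegkamp (1996) \cite{vdGW} related consistency to metric entropy; see also \cite[Chapter 4]{vdG00}. Lugosi and Zeger (1995) \cite{LZ} proved consistency for sigmoid networks with unrestricted inner weights. Shen et al.\ (2023) \cite{SJSL} treated sigmoid sieves in the empirical norm by symmetrization and chaining.

For penalized networks, Massart and Meynet (2010) \cite{MM} and Taheri et al.\ (2020) \cite{TXL} obtained oracle inequalities when the regularization parameter is large enough to dominate the noise. The main theorem of Shen and Lin (2022) \cite[Theorem 2]{SL} has no such lower bound. It asserts that $\ell_1$-penalized least squares is consistent on analytic sieves whose entropy integral is $o(\sqrt n)$. They control the noise by a multiplier inequality and chaining. They control the penalty by placing the estimated parameter near a set of good parameters with the {\L}ojasiewicz inequality, a technique also used by Dinh and Ho (2020) \cite{DH}.

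The purpose of this paper is to prove that theorem, and its network versions \cite[Theorems 4 and 5]{SL}, without these tools. There are two steps. The estimator fits the data asymptotically at least as well as the true function, because it competes with fixed approximants whose penalty terms vanish. It also lies close to one of $e^{o(n)}$ fixed vectors, and the noise is almost orthogonal to any $e^{o(n)}$ fixed directions. Expanding a square finishes the proof. Nothing has to be known about the estimated parameter.

The ingredients are not new. Lemma \ref{lem:noise} is a finite version of the truncation argument of van de Geer \cite{vdG87,vdG00}. Stating it for directions spares us both a uniform law of large numbers and a preliminary restriction to a ball. Comparison with a fixed approximant is standard for smoothing splines \cite{KK}, and counting half-spaces to cover hidden units is in the tradition of \cite{Haussler,LZ}. Our contribution is to show that these elementary devices suffice.

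Two hypotheses of \cite{SL} need interpretation, and we take each in the form used in the proofs there. The moment condition is printed with $p\le2$ but used with $p\ge2$. The requirement that the penalty be well-defined is applied also to parameter vectors from different levels of the sieve. Under either alternative reading the general theorem is false.

Section \ref{sec:general} proves the general theorem, and Section \ref{sec:nn} treats tanh and ReLU networks. Section \ref{sec:examples}, on which no proof depends, refutes the two alternative readings. Section \ref{sec:conclusion} concludes.

\section{Consistency of Penalized Least Squares on Sieves}\label{sec:general}
The observations are
\[
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.
\]
The design points $X_1,X_2,\dots$ lie in a compact set $\X\subset\R^d$. The errors are i.i.d., independent of the design, with mean zero and finite variance. Finite variance follows from the condition used in \cite[Lemma 2]{SL}, namely
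\[
\norm{\epsilon}_{p,1}=\int_0^\infty\mathbb{P}(|\epsilon_1|>t)^{1/p}\,dt<\infty\quad\text{for some }p\ge2.
\]
We argue for an arbitrary fixed design sequence. The results for random designs follow by conditioning. A function is identified with the vector of its values at $X_1,\dots,X_n$, and
\[
\ip{v}{w}=\frac1n\sum_{i=1}^nv_iw_i,\qquad \norm{v}_n^2=\ip{v}{v}.
\]

Let $\F_n$ be a class of functions on $\X$, let $J_n:\F_n\to[0,\infty)$ be a penalty, and let $\lambda_n\ge0$. Put $\Q_n(f)=\norm{Y-f}_n^2+\lambda_nJ_n(f)$. Throughout, $\hat f_n\in\F_n$ is any estimator with
\begin{equation}\label{eq:est}
\Q_n(\hat f_n)\le\inf_{f\in\F_n}\Q_n(f)+\eta_n,\qquad \eta_n\to0.
\end{equation}

We use Hoeffding's inequality \cite{Hoeffding}: if $Z_1,\dots,Z_n$ are independent and centered with $|Z_i|\le c_i$, then $\mathbb{P}(|\sum_iZ_i|>t)\le2\exp(-t^2/(2\sum_ic_i^2))$ for $t>0$.

\begin{lemma}[Near Orthogonality]\label{lem:noise}
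Let $D_n\subset\R^n$ be nonrandom finite sets with $\log|D_n|=o(n)$. Then, with $0/0=0$,
\[
\rho_n:=\max_{h\in D_n}\frac{|\ip{\epsilon}{h}|}{\norm{h}_n}\to0\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Fix $u>0$. Let $b_i=\epsilon_i\mathbb{I}\{|\epsilon_i|\le K\}-E[\epsilon_i\mathbb{I}\{|\epsilon_i|\le K\}]$, with $K$ so large that $E(\epsilon_1-b_1)^2<u^2$. Since $|b_i|\le2K$, Hoeffding's inequality gives
\[
\mathbb{P}\bigl(|\ip{b}{h}|>u\norm{h}_n\text{ for some }h\in D_n\bigr)\le2|D_n|e^{-nu^2/(8K^2)},
\]
which is summable in $n$. By the Borel--Cantelli lemma and the strong law, almost surely for all large $n$ this event fails and $\norm{\epsilon-b}_n\le u$. Then $\rho_n\le2u$ by Cauchy--Schwarz. Let $u\to0$ along a sequence.
\end{proof}

Consistency now follows from a covering condition and an approximation condition.

\begin{thm}\label{thm:general}
Suppose that
\begin{itemize}
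\item[\rm(C)] there are nonrandom finite sets $G_n\subset\R^n$ with $\log|G_n|=o(n)$ and $\sup_{f\in\F_n}\min_{v\in G_n}\norm{f-v}_n\to0$;
\item[\rm(A)] $a_n:=\inf_{g\in\F_n}\{\norm{g-f_0}_n+\lambda_nJ_n(g)\}\to0$.
\end{itemize}
Then $\norm{\hat f_n-f_0}_n\to0$ almost surely.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:noise} to $D_n=G_n-f_0$, and fix an outcome for which $\rho_n\to0$ and $\norm{\epsilon}_n$ is bounded. Almost every outcome qualifies. Since $J_n\ge0$ and $\norm{Y-g}_n\le\norm{\epsilon}_n+\norm{g-f_0}_n$, \eqref{eq:est} and (A) give
\begin{equation}\label{eq:fit}
\norm{\epsilon-(\hat f_n-f_0)}_n^2\le\Q_n(\hat f_n)\le\norm{\epsilon}_n^2+o(1).
\end{equation}
By (C), $\hat f_n-f_0$ is within $o(1)$ of some $h_n\in D_n$. The norms in \eqref{eq:fit} are bounded, so also $\norm{\epsilon-h_n}_n^2\le\norm{\epsilon}_n^2+o(1)$. Expanding the square,
\[
\norm{h_n}_n^2\le2\ip{\epsilon}{h_n}+o(1)\le2\rho_n\norm{h_n}_n+o(1).
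\]
Thus $(\norm{h_n}_n-\rho_n)^2\le\rho_n^2+o(1)$. Hence $\norm{h_n}_n\to0$, and so $\norm{\hat f_n-f_0}_n\to0$.
\end{proof}

In \cite{SL}, the members of $\F_n$ are indexed by $\theta$ in a compact subset of $\R^{p_n}$, and the penalty is $\norm{\theta}_1$. It is assumed to be \emph{well-defined}: parameter vectors that produce the same function have the same $\ell_1$-norm. As in Case 2 of the proof of \cite[Proposition 1]{SL}, the vectors compared may come from different levels of the sieve. Thus $J_n(g)$ does not change with $n$ once $g\in\F_n$. The main theorem of \cite{SL} is contained in the following statement.

\begin{thm}\label{thm:main}
Let $\F_n\subset\F_{n+1}$, and let $f_0$ be a uniform limit of members of $\bigcup_n\F_n$. Let $H_n(u)$ be the logarithm of the least number of sup-norm balls of radius $u$ that cover $\F_n$. Suppose that
\[
I_n:=\int_0^\infty H_n^{1/2}(u)\,du=o(\sqrt n)
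\]
and that $\lambda_nJ_n(g)\to0$ for each fixed $g\in\bigcup_n\F_n$. Then
\[
\norm{\hat f_n-f_0}_n\to0\quad\text{almost surely.}
\]
In particular, for a well-defined $\ell_1$-penalty it suffices that $\lambda_n\to0$.
\end{thm}

\begin{proof}
Put $u_n=((1+I_n)/\sqrt n)^{1/2}\to0$. Since $H_n$ is nonincreasing,
\[
H_n(u_n)\le I_n^2/u_n^2\le I_n\sqrt n=o(n),
\]
which gives (C). Each fixed $g\in\bigcup_n\F_n$ belongs to $\F_n$ for all large $n$, so
\begin{equation}\label{eq:fixed}
\limsup_{n\to\infty}a_n\le\norm{g-f_0}_\infty .
\end{equation}
The right side can be made arbitrarily small, which gives (A).
\end{proof}

Shen and Lin assume in addition that the functions are analytic and that $\lambda_n=o(p_n^{-1/2}\wedge p_n^{-(\nu-1)/(2\nu)})$ for a certain $\nu>0$. They conclude convergence with probability at least $1-\delta$ for each $\delta>0$. Their rate equals $o(p_n^{-1/2})$ whatever $\nu$ is. At that rate, Theorem \ref{thm:main} even allows the penalty of a fixed function to grow like $\sqrt{p_n}$.

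\section{Neural networks}\label{sec:nn}
Let $r_n,V_n,M_n\to\infty$. The sieve $\F_{r_n}$ of \cite{SL} consists of the networks
\begin{equation}\label{eq:net}
f(x)=\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j})
\end{equation}
with $\sum_{j=0}^{r_n}|\alpha_j|\le V_n$ and $\max_j(\norm{\gamma_j}_1+|\gamma_{0,j}|)\le M_n$. As there, $f_0$ is assumed to be a uniform limit on $\X$ of networks of finite width. For continuous nonpolynomial $\sigma$, every continuous function is such a limit \cite{LLPS}.

When a penalty is given in terms of the parameters, we let $J_n(f)$ be its infimum over the admissible parameters that represent $f$. Any parameter vector minimizing the penalized criterion to within $\eta_n$ then yields a function satisfying \eqref{eq:est}, because the two infima of the criterion agree and passing to $J_n$ can only lower the penalty. Identifiability therefore plays no role.

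The next lemma verifies (C) for both activation functions.

\begin{lemma}[Rounding]\label{lem:round}
Let $\sigma$ be continuous and nondecreasing. Let $\F_n$ be a class of networks \eqref{eq:net} in which all $|\alpha_j|$ and all $|\sigma(\gamma_j^TX_i+\gamma_{0,j})|$ are at most $B_n$, where $B_n\ge1$. If $r_n\log(r_nB_n)=o(n)$, then {\rm(C)} holds.
\end{lemma}

\begin{proof}
We use the classical fact that $m$ half-spaces divide $\R^k$ into at most $(m+1)^k$ cells, where two points share a cell if they lie in the same half-spaces. This is trivial if $m=0$ or $k=0$. Otherwise, cells being convex, the last half-space splits only those cells of the others that meet its boundary, a copy of $\R^{k-1}$. Induction gives at most $m^k+m^{k-1}\le(m+1)^k$ cells.

The hypothesis implies $r_n=o(n)$, so assume $r_n\le n$. Put $L=\lceil nB_n\rceil$ and $T=L^{-3}\mathbb{Z}\cap[-L,L]$. Round every $\alpha_j$ and every unit output $\sigma(\gamma_j^TX_i+\gamma_{0,j})$ down to $T$. This changes each $f(X_i)$ by at most $(2r_nL+1)L^{-3}\le3/n$. Let $G_n$ be the set of vectors so obtained.

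By monotonicity, each condition $\sigma(\gamma^TX_i+\gamma_0)\ge t$, with $i\le n$ and $t\in T$, is either independent of $(\gamma,\gamma_0)\in\R^{d+1}$ or defines a half-space. These conditions determine the $n$ rounded outputs of a unit. As $n|T|+1\le4L^5$, a unit has at most $(4L^5)^{d+1}$ rounded output vectors. Counting also the rounded $\alpha_j$, we get $|G_n|\le(4L^5)^{r_n(d+2)+1}$. Finally,
\[
r_n\log(nB_n)=r_n\log(r_nB_n)+r_n\log(n/r_n)=o(n),
\]
because $r_n/n\to0$. Hence $\log|G_n|=o(n)$.
\end{proof}

\subsection{Networks with tanh activation}
Here the penalty is the $\ell_1$-norm of all the parameters.

\begin{thm}\label{thm:tanh}
Let $\F_n=\F_{r_n}$ with $\sigma=\tanh$. If $r_n\log(r_nV_n)=o(n)$ and $\lambda_n\to0$, then $\norm{\hat f_n-f_0}_n\to0$ almost surely.
\end{thm}

\begin{proof}
Lemma \ref{lem:round} with $B_n=V_n\vee1$ gives (C). A fixed network $g$, padded with zero parameters, lies in $\F_n$ for all large $n$, and $J_n(g)$ stays bounded. So \eqref{eq:fixed} holds, which gives (A). Apply Theorem \ref{thm:general}.
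\end{proof}

This contains \cite[Theorem 4]{SL}, which assumes $r_nV_n^2\log(r_nV_n)=o(n)$ and $\lambda_n=o(r_n^{-1/2})$. Neither theorem restricts the growth of $M_n$, and this is why we round the outputs of the units and not their weights. No sup-norm covering bound can be free of $M_n$: on $[0,1]$, the functions $\tanh(Mx-l)$, $l=0,\dots,M$, are pairwise at least $\tanh1$ apart.

\subsection{Networks with ReLU activation}
For $\sigma(t)=t\vee0$, Shen and Lin take $\F_n$ to be the networks \eqref{eq:net} with $\alpha_0=0$, $\alpha_j\in\{-1,1\}$ for $j\ge1$, and the same bound $M_n$ on the inner weights. Their penalty is the average $\ell_1$-norm of the gradient,
\begin{equation}\label{eq:grad}
\frac1n\sum_{i=1}^n\Bigl\|\sum_{j=1}^{r_n}\alpha_j\gamma_j\mathbb{I}\{\gamma_j^TX_i+\gamma_{0,j}>0\}\Bigr\|_1,
\end{equation}
which is at most $\sum_j\norm{\gamma_j}_1$.

\begin{thm}\label{thm:relu}
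For this sieve and the penalty \eqref{eq:grad}, if $r_n\log(r_nM_n)=o(n)$ and $\lambda_n\to0$, then $\norm{\hat f_n-f_0}_n\to0$ almost surely.
\end{thm}

\begin{proof}
Let $R=1\vee\sup_{x\in\X}\norm{x}_\infty$. Lemma \ref{lem:round} with $B_n=RM_n\vee1$ gives (C). By positive homogeneity, any fixed ReLU network $g$ can be written with output weights $\pm1$, its intercept becoming one more unit. Padded with units whose inner weights and bias vanish, it lies in $\F_n$ for all large $n$, and $J_n(g)$ stays bounded. So \eqref{eq:fixed} gives (A), and Theorem \ref{thm:general} applies.
\end{proof}

This contains \cite[Theorem 5]{SL}, which gives convergence in probability when $r_n^3M_n^2\log r_n=o(n)$ and $\lambda_n=o((r_nM_n)^{-1})$.

\section{Examples}\label{sec:examples}
We show that \cite[Theorem 2]{SL} fails under either of the alternative readings mentioned in the introduction. In both examples the design is i.i.d.\ uniform on $[0,1]$, and $\hat f_n$ is an exact minimizer.

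\subsection{Unrelated parameterizations at different levels}
Suppose the penalty had to be well-defined only within each level. Take $p_n=1$, and let $\theta\in[0,n^2]$ represent the constant function $\theta/n^2$. Every $\F_n$ is then the class of constants in $[0,1]$, so the sieve is nested and analytic, with bounded entropy integral. Let $f_0=1$ and $\lambda_n=1/n$, with standard normal errors. Up to a term free of $c$, the criterion at the constant $c$ is $(c-\bar Y)^2+nc$. Its minimizer is $0$ once $\bar Y\le n/2$. Almost surely, therefore, $\norm{\hat f_n-f_0}_n=1$ for all large $n$.

For such general parameterizations, Theorem \ref{thm:general} supplies a sharp substitute. Under (C), condition (A) is equivalent to
\[
\norm{\hat f_n-f_0}_n+\lambda_nJ_n(\hat f_n)\to0\quad\text{almost surely.}
\]
Indeed, the left side is at least $a_n$. Conversely, (A) gives consistency, so $\norm{Y-\hat f_n}_n^2=\norm{\epsilon}_n^2+o(1)$, and \eqref{eq:fit} forces $\lambda_nJ_n(\hat f_n)\to0$.

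\subsection{Errors with fewer than two moments}
Given $0<p<2$, choose $q\in(p\vee1,2)$ and symmetric errors with $\mathbb{P}(|\epsilon_1|>t)=t^{-q}$ for $t\ge1$. They are centered, and $\norm{\epsilon}_{p,1}<\infty$. Let $f_0=0$, $\lambda_n=0$ and $m=\lfloor n^a\rfloor$, where $2-2/q<a<1$. Put
\[
h_{k,j}(x)=\sqrt k\,e^{-(kx-j)^2},\qquad \F_n=\{0\}\cup\{\pm h_{k,j}:1\le j\le k\le m\}.
\]
Index $\pm h_{k,j}$ by $(\pm1,k,j)$ and $0$ by $(0,1,1)$, so that the penalty is well-defined. The sieve is nested and analytic, and $I_n=O(\sqrt{m\log m})=o(\sqrt n)$.

By the Chernoff bound for binomial variables, with probability at least $1-2m^2e^{-n/(8m)}$ each interval $[(j-1)/k,j/k]$ with $1\le j\le k\le m$ contains between $n/(2k)$ and $2n/k$ design points. On this event, $e^{-2}/2\le\norm{h_{k,j}}_n^2\le5$ for all these $k,j$.

Let $i$ maximize $|\epsilon_i|$, and let $h=h_{m,j}$ with $j=\lceil mX_i\rceil$. Given everything except the sign of $\epsilon_i$, at least one of the two equally likely signs makes
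\[
|\ip{\epsilon}{h}|\ge|\epsilon_i|\sqrt m/(en).
\]
The right side tends to infinity in probability, since $|\epsilon_i|$ is of order $n^{1/q}$ and $1/q+a/2>1$. So with probability at least $1/2-o(1)$, one of $\pm h$ fits the data strictly better than $0$, and $\norm{\hat f_n-f_0}_n^2\ge e^{-2}/2$.

\section{Conclusion}\label{sec:conclusion}
The consistency of penalized least squares on a sieve can be proved entirely in the space of fitted values. The proof needs only two properties of the penalty term: it is nonnegative, and it vanishes in the limit at each fixed function. Theorems \ref{thm:tanh} and \ref{thm:relu} therefore hold with the same proofs for any nonnegative penalty that stays bounded on each fixed network, such as the sum of squares of the inner weights. Like the results of \cite{SL}, ours concern approximate global minimizers and the empirical norm, and they do not give rates of convergence.

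\end{document}
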